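# Cumulant Classifier for Multiclass, High-Dimensional Data: Bayes Error and Optimal Sample Size under a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $p$-variate populations given by a signal plus standard Gaussian noise. The signal is only assumed to satisfy a Poincaré inequality with constant $\tau^2=o\{(\log p)^{-3}\}$. We show that the cumulants of order at most $\log p$ determine such a population in total variation. The Bayes error for two populations is $\Phi(-\sqrt\Delta/2)+o(1)$, where $\Delta$ is an explicit squared distance between their cumulants. We propose a *cumulant classifier*, which continues the distance-based and geometric classifiers to higher orders, and show that it attains the multiclass Bayes risk. We also determine the sample size required. When $\tau^2=p^{-\alpha}$ and $d<1/\alpha<d+1$, it is exactly of order $p^d$: with $o(p^d)$ observations, every classifier does no better than guessing for some populations whose Bayes error tends to zero. When $\tau^2=(\log p)^{-b}$ with $b>3$, its logarithm is of order $(\log p)^2/\log\log p$.

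**Keywords:** Asymptotic normality; Bayes error; Cumulant; Geometric classifier; Poincaré inequality; Sample size determination.

**Subject Classifications:** 62H30; 62C20; 60E15.

## 1. INTRODUCTION

High-dimensional observations tend to lie near a sphere determined by the mean vector and the trace of the covariance matrix (Hall et al., 2005). Chan and Hall (2009) and Aoshima and Yata (2014) studied classifiers that compare the centers of these spheres, and Hall and Pham (2010) gave optimality properties of such classifiers. The *geometric classifier* of Aoshima and Yata (2011, 2015) compares the radii as well, and comes with a sample size that controls its misclassification rates. Aoshima and Yata (2019) treated more general quadratic classifiers.

These classifiers are intended for non-Gaussian data, but they use only two moments. This leaves three questions. What else in the populations matters for classification? Which misclassification rates can be attained by any classifier at all? How many observations does it take to attain them? In this paper, we answer these questions for a nonparametric class of noisy populations.

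Suppose that we have $p$-variate populations $\pi_1,\dots,\pi_k$, where $k$ is fixed, and $n$ independent observations from each. We make the following assumption:

**(A-i)** An observation from $\pi_i$ is distributed as $u_i+z$, where $z\sim N_p(0,I_p)$ is independent of the signal $u_i$, and
$$\operatorname{Var}\{f(u_i)\}\le\tau^2E|\nabla f(u_i)|^2\quad\text{for every bounded } C^1 \text{ function } f. \tag{1.1}$$

Here, $|\cdot|$ denotes the Euclidean norm of a vector or a tensor. For the asymptotic results, we also assume:

**(A-ii)** $\tau^2(\log p)^3\to0$ as $p\to\infty$.

**Remark 1.1.** The Poincaré inequality (1.1) is a concentration condition, and it implies the geometric representation. It holds for every $\tau$-Lipschitz function of a standard Gaussian vector of any dimension. We assume no sparsity, independence or convexity, and the means are unrestricted. Under (A-ii) the signal fluctuates weakly in each direction, but its total variance may be almost $p/(\log p)^3$. A known nonsingular noise covariance can be reduced to $I_p$ by a linear transformation.

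Comparison of Gaussian mixtures through moments is classical; see Wu and Yang (2020) and Bandeira et al. (2020). The bounds there involve powers of the norm of the signal. That norm is of order $\tau\sqrt p$ here, so they call for a number of moments of order $\tau^2p$. Goldfeld et al. (2020) estimated general Gaussian convolutions in total variation, with a constant exponential in $p$. Courtade et al. (2019) and Fathi (2021) used (1.1) and Stein kernels to compare a distribution with a Gaussian one. Yan and Zhang (2023) described which moment differences are detected by kernel tests. Bizeul and Klartag (2025) used polynomials of low degree to learn Lipschitz functions under log-concave measures. The low-degree heuristic (Kunisky et al., 2022) holds that polynomials of about logarithmic degree are as powerful as all efficient tests. Under (A-i) and (A-ii), we prove that they are as powerful as all tests, even though neither population need be close to a Gaussian one.

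In Section 2, we bound the total variation distance by cumulants and obtain the Bayes error. In Section 3, we give the classifier and determine the sample size. In Section 4, we give two examples. All proofs are in the Appendix.

## 2. ASYMPTOTIC PROPERTIES OF THE BAYES RULE

Let $f_i$ be the density of $\pi_i$, and let $\mu_i$ and $\Sigma_i$ be its mean vector and covariance matrix. Let $\kappa_{ir}$ be the $r$th cumulant tensor of $u_i$. Thus $\kappa_{i1}=\mu_i$ and $\kappa_{i2}=\Sigma_i-I_p$, while for $r\ge3$ the tensor $\kappa_{ir}$ is also the cumulant of $\pi_i$. For an integer $d\ge1$, define the *cumulant polynomial*
$$K_i(\xi)=\sum_{r=1}^d\langle\kappa_{ir},\xi^{\otimes r}\rangle/r!,\qquad\xi\in\mathbb R^p .$$
For a polynomial $a=\sum_r\langle a_r,\xi^{\otimes r}\rangle$ and a formal power series $b=\sum_r\langle b_r,\xi^{\otimes r}\rangle$, both with symmetric coefficient tensors, write
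$$(a,b)=\sum_r r!\langle a_r,b_r\rangle,\qquad\|a\|^2=(a,a).$$
Let
$$\Delta_{ij}=\|K_i-K_j\|^2=|\mu_i-\mu_j|^2+\frac{|\Sigma_i-\Sigma_j|^2}{2!}+\dots+\frac{|\kappa_{id}-\kappa_{jd}|^2}{d!}.$$

### 2.1. A Bound in Total Variation

Let $\rho_d=\sqrt p\,(25d^{3/2}\tau)^{d+1}$. We have the following result.

**Theorem 2.1.** *Under (A-i), it holds for all $p$, $d$ and $\tau$ that*
$$\sup_A|\pi_i(A)-\pi_j(A)|\le\sqrt{\Delta_{ij}}+\rho_d .$$

The dimension enters $\rho_d$ only through a single factor $\sqrt p$, whatever the value of $d$. We choose $d=d_p$ so that:

**(A-iii)** $d\le\lceil\log p\rceil$ and $\rho_d\to0$ as $p\to\infty$.

**Remark 2.1.** Under (A-ii), one can always take $d=\lceil\log p\rceil$. If $\tau^2=p^{-\alpha}$ with $\alpha\in(0,1]$, one can take $d=\lfloor1/\alpha\rfloor$.

### 2.2. Asymptotic Normality and the Bayes Error

For polynomials $K$ and $K'$ of degree at most $d$ without constant terms, let
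$$T(x;K,K')=\Big(K'-K,\ \exp\big\{\xi^Tx-|\xi|^2/2-(K+K')/2\big\}\Big), \tag{2.1}$$
and put $T_{ij}(x)=T(x;K_i,K_j)$. This is a polynomial in $x$ of degree at most $d$, and $T_{ji}=-T_{ij}$.

Let $\bar\mu=(\mu_i+\mu_j)/2$ and $\bar\Sigma=(\Sigma_i+\Sigma_j)/2$. When $d=1$, we get the distance-based discriminant $(\mu_j-\mu_i)^T(x-\bar\mu)$. When $d=2$, the term
$$\tfrac12\big[(x-\bar\mu)^T(\Sigma_j-\Sigma_i)(x-\bar\mu)-\operatorname{tr}\{(\Sigma_j-\Sigma_i)\bar\Sigma\}\big]$$
is added. Its spherical part compares radii, as the geometric classifier does.

Let $x_0$ be the observation to be classified. The limits below hold along every sequence of populations satisfying the assumptions.

**Theorem 2.2.** *Assume that $\Delta_{ij}\to\Delta\in[0,\infty)$ as $p\to\infty$. Under (A-i) to (A-iii), it holds when $x_0\in\pi_i$ that*
$$\log\frac{f_j(x_0)}{f_i(x_0)}=T_{ij}(x_0)+o_P(1)\quad\text{and}\quad T_{ij}(x_0)\Rightarrow N(-\Delta/2,\ \Delta),$$
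*where "$\Rightarrow$" denotes convergence in distribution.*

Let $e(i)$ be the probability of misclassifying an individual from $\pi_i$, and let $\Phi$ be the standard normal distribution function. The next result needs no condition on $\Delta_{12}$.

**Corollary 2.1.** *Let $k=2$. Under (A-i) to (A-iii), it holds that as $p\to\infty$*
$$\min\frac{e(1)+e(2)}2=\Phi\Big(-\frac{\sqrt{\Delta_{12}}}2\Big)+o(1),$$
*where the minimum is over all classifiers, including those that know $\pi_1$ and $\pi_2$. In particular, a consistent classifier exists if and only if $\Delta_{12}\to\infty$.*

## 3. SAMPLE SIZE DETERMINATION TO ATTAIN THE BAYES RISK

### 3.1. Cumulant Classifier

We estimate $\kappa_{i1}$ by the sample mean. For $2\le r\le d$, we use the formula of Good (1975). Form $\lfloor n/r\rfloor$ disjoint blocks $(x_1,\dots,x_r)$ from the sample of $\pi_i$, and average
$$\frac1r\operatorname{Re}\Big(\sum_{l=1}^r\zeta_r^{\,l}x_l\Big)^{\otimes r} \tag{3.1}$$
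over the blocks, where $\zeta_r$ is a primitive $r$th root of unity. When $r=2$, subtract $I_p$. Let $\widehat K_i$ be the resulting polynomial. We consider sample sizes such that
$$n/(d^6p)^d\to\infty\quad\text{as } p\to\infty. \tag{3.2}$$
Put $\eta=\tau\sqrt d+\{(d^6p)^d/n\}^{1/2}$ and $B=\frac12\log(1/\eta)$. Let $w_1,\dots,w_k$ be fixed positive weights.

**Cumulant classifier**

**Step 1:** For each pair $(i,j)$, let $\lambda=\lambda_{ij}$ be the largest number in $(0,1]$ such that $\|\widehat K_j(\lambda\,\cdot)-\widehat K_i(\lambda\,\cdot)\|\le B$.

**Step 2:** Generate an independent $z_0\sim N_p(0,I_p)$. With $\lambda=\lambda_{ij}$, calculate
$$\widehat T_{ij}=T\big(\lambda x_0+\sqrt{1-\lambda^2}\,z_0;\ \widehat K_i(\lambda\,\cdot),\ \widehat K_j(\lambda\,\cdot)\big).$$

**Step 3:** Classify $x_0$ into a population $\pi_i$ that minimizes $W_i=\max_{1\le j\le k}\{\widehat T_{ij}+\log(w_j/w_i)\}$.

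The shrinkage by $\lambda$ affects only pairs that are already far apart.

**Theorem 3.1.** *Under (A-i) to (A-iii), the cumulant classifier with (3.2) satisfies, as $p\to\infty$,*
$$\sum_{i=1}^kw_ie(i)=\min\sum_{i=1}^kw_ie(i)+o(1),$$
*where the minimum is over all classifiers, including those that know the populations.*

**Corollary 3.1.** *Under the same assumptions, each $\pi_i$ can be estimated consistently in total variation.*

**Remark 3.1.** Let $k=2$ and $\Delta_{12}\to\Delta\in(0,\infty)$. By Theorem 2.2 and the Neyman–Pearson lemma, prespecified rates $\limsup e(i)\le\alpha_i$ are attainable if and only if $\sqrt\Delta\ge z_{\alpha_1}+z_{\alpha_2}$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. The proof of Theorem 3.1 shows that they are then attained by choosing $\pi_1$ when $\widehat T_{12}<z_{\alpha_1}\widehat\Delta^{1/2}-\widehat\Delta/2$, where $\widehat\Delta=\|\widehat K_1-\widehat K_2\|^2$.

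### 3.2. A Lower Bound on the Sample Size

In the next theorem, $k=2$, and $d\ge1$ need not satisfy (A-iii).

**Theorem 3.2.** *Assume (A-ii) and one of the following:*

*(a) $d$ is fixed, $p\tau^{2d}\to\infty$ and $n=o(p^d)$;*

*(b) $d=d_p$, $p(\tau/36)^{2d}\to\infty$ and $n=o(p^{d-2}/d^d)$.*

*Then, for every sequence of classifiers based on $n$ observations per class, there are populations satisfying (A-i) whose Bayes error tends to zero, while $\liminf\{e(1)+e(2)\}\ge1$.*

We say that $n=n_p$ *suffices* if some sequence of classifiers attains the Bayes error up to $o(1)$, uniformly over the pairs of populations satisfying (A-i).

**Corollary 3.2.** *(i) Let $\tau^2=p^{-\alpha}$ with $d<1/\alpha<d+1$ for an integer $d\ge1$. Then $n$ suffices if $n/p^d\to\infty$, and does not suffice if $n/p^d\to0$.*

*(ii) Let $\tau^2=(\log p)^{-b}$ with $b>3$. Then $n=\lceil\exp\{c(\log p)^2/\log\log p\}\rceil$ suffices for large $c$, and does not suffice for small $c>0$.*

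**Remark 3.2.** These are worst-case sample sizes, and particular populations may need far fewer observations. We do not know whether the factor $(\log p)^3$ in (A-ii) can be removed.

## 4. EXAMPLES

First, let $y$ have i.i.d. components from a fixed standardized distribution with a finite Poincaré constant and third cumulant $\kappa\ne0$. Let $u_1=t\Gamma y$ and $u_2=-t\Gamma y$, where $\Gamma$ is an unknown orthogonal matrix and $t^2(\log p)^3\to0$. The two populations have the same mean and covariance, so the distance used by the geometric classifier is zero. However, with $d=\lceil\log p\rceil$ we have $\Delta_{12}\sim2p\kappa^2t^6/3$. Hence the Bayes error is $\Phi(-|\kappa|t^3\sqrt{p/6})+o(1)$.

Next, we show that a small signal is not enough without (1.1). Let $\tau\le1$ and $\tau^2p\to\infty$. By the Gilbert–Varshamov bound, there are $M=2\lfloor e^{\tau^2p/20}\rfloor$ points of $\{\pm\tau\}^p$ at mutual distances at least $\tau\sqrt p$. Split them at random into two halves, and let $u_i$ be uniform on the $i$th half. The Bayes error is at most $Me^{-\tau^2p/8}\to0$. When $n=o(M)$, the point behind $x_0$ is absent from the training data with probability tending to one, so every classifier has average error $1/2+o(1)$. Thus (1.1) reduces the sample size from $\exp(c\tau^2p)$ to that in Corollary 3.2.

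## A. APPENDIX

We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable or tensor, and $C$ for absolute constants. Inequality (1.1) tensorizes, gives exponential tails for Lipschitz functions, and extends to smooth functions with polynomially bounded derivatives (Bakry et al., 2014, Chapter 4).

For a tensor $A$ of order at least two, let $\|A\|_*$ be the largest operator norm of the matrices obtained by splitting its indices into two nonempty groups. Then $\|A\|_*\le|A|\le\sqrt p\|A\|_*$, and symmetrization does not increase $\|A\|_*$.

Define the Hermite tensors by $e^{\xi^Tz-|\xi|^2/2}=\sum_r\langle H_r(z),\xi^{\otimes r}\rangle/r!$. For a polynomial $a$, put $H_a(z)=\sum_r\langle a_r,H_r(z)\rangle$. When $z\sim N_p(0,I_p)$, we have $\|H_a(z)\|_2=\|a\|$.

For a random vector $u$ with formal cumulant series $K_\infty$, define the symmetric Appell tensors $P_r$ by
$$P(\xi;y)=\exp\{\xi^Ty-K_\infty(\xi)\}=\sum_{r\ge0}\langle P_r(y),\xi^{\otimes r}\rangle .$$
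Then $P_0=1$ and $EP_r(u)=0$ for $r\ge1$. For symmetric $A$, the gradient of $\langle P_r,A\rangle$ is the contraction of $A$ with $P_{r-1}$.

**Lemma A.1.** *If $u$ satisfies (1.1) and has cumulants $\kappa_r$, then*
$$\|\langle P_r(u),A\rangle\|_2\le\tau^r|A|\quad(r\ge0),\qquad\|\kappa_r\|_*\le(r-1)!\,\tau^r\quad(r\ge2).$$

*Proof.* The first bound follows from (1.1) by induction. For the second, we use the formal identity
$$K_\infty(\xi+\zeta)-K_\infty(\xi)-K_\infty(\zeta)=\log\Big[1+\sum_{l,m\ge1}\big\langle E\{P_l(u)\otimes P_m(u)\},\xi^{\otimes l}\otimes\zeta^{\otimes m}\big\rangle\Big].$$
Give a form of bidegree $(l,m)$ the operator norm of its coefficient matrix, symmetrized within each of the two groups. This norm is submultiplicative, and the $(l,m)$ term in the bracket has norm at most $\tau^{l+m}$. Hence the norm of $\kappa_{l+m}/(l!m!)$ is at most $\tau^{l+m}$ times the coefficient of $s^lt^m$ in
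$$-\log\Big\{1-\frac{st}{(1-s)(1-t)}\Big\}=-\log(1-s-t)+\log(1-s)+\log(1-t).$$
That coefficient is $(l+m-1)!/(l!m!)$. $\square$

**Lemma A.2.** *Let $g\sim N_p(0,I_p)$, let $A$ be a tensor of order $m+2$, and let $h$ be an $\mathbb R^p$-valued polynomial of degree at most $D$. Then*
$$\|A(\cdot,h(g),H_m(g))\|_2\le(2\sqrt{D+m})^m\|A\|_*\|h(g)\|_2 .$$

*Proof.* Let $\partial_l^*=g_l-\partial_l$ be the Gaussian adjoint of $\partial_l$. Multiplication by the $(l_1,\dots,l_m)$ entry of $H_m(g)$ is the operator
$$\sum_{S\subset\{1,\dots,m\}}\prod_{s\in S}\partial^*_{l_s}\prod_{s\notin S}\partial_{l_s}.$$
The term with a given $S$ applies $\nabla^{m-|S|}$ to $h$, then one of the matrices in the definition of $\|A\|_*$, and then the adjoint of $\nabla^{|S|}$. On polynomials of degree at most $D+m$, the operator $\nabla$ has norm at most $\sqrt{D+m}$. Summing over the $2^m$ sets $S$ gives the result. $\square$

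The next lemma is a Cornish–Fisher type construction (Cornish and Fisher, 1938) that matches cumulants exactly, with bounds free of $p$. For a list $a=(a_2,\dots,a_d)$ of symmetric tensors of orders $2,\dots,d$, let $\|a\|_*=\sum_r\|a_r\|_*$ and
$$F_a(g)=\sum_{r=2}^d(6d)^{-(r-1)}a_r(\cdot,H_{r-1}(g))\in\mathbb R^p .$$

**Lemma A.3.** *On the ball $\|b\|_*<1/4$, there is a smooth map $b\mapsto a$ with $a(0)=0$, $\|a\|_*\le1/2$ and derivative of norm at most 2, such that the cumulant series of $6dg+F_a(g)$ agrees up to degree $d$ with*
$$18d^2|\xi|^2+\sum_{r=2}^d\langle b_r,\xi^{\otimes r}\rangle .$$

*Proof.* By shifting $g$, the cumulant series equals
$$18d^2|\xi|^2+\log E\exp\{\xi^TF_a(g+6d\xi)\}$$
as a formal series. In $\xi^TF_a(g+6d\xi)$, the first index of $a_r$ is contracted with $\xi$. Each other index is contracted either with $\xi$ or with a Wick-ordered factor $g/(6d)$.

We apply the diagram formula for cumulants (Peccati and Taqqu, 2011). It expresses the logarithm as a sum, over $m\ge1$ and with a factor $1/m!$, of connected diagrams on vertices $a_{r_1},\dots,a_{r_m}$. An edge contracts two non-first indices of different vertices and has weight $(36d^2)^{-1}$. All remaining indices are free and receive $\xi$. The term $m=1$ is $\sum_r\langle a_r,\xi^{\otimes r}\rangle$. Every vertex has a free index, so only $m\le d$ contributes up to degree $d$. Thus we have to solve $a+N(a)=b$, where $N(a)$ collects the symmetrized diagrams with $m\ge2$ and at most $d$ free indices.

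We claim that the tensor of a connected diagram, without its weights, has $\|\cdot\|_*$ norm at most $\prod_l\|a_{r_l}\|_*$. Split its free indices into nonempty sets of inputs and outputs. Let $V_1$ be the set of vertices whose free indices are all inputs, and $V_2$ the set of those whose free indices are all outputs. Order the vertices as follows:

1. first $V_1$, by decreasing graph distance from the complement of $V_1$;
2. then the vertices outside $V_1\cup V_2$;
3. last $V_2$, by increasing graph distance from the complement of $V_2$.

Direct every edge forward. By connectedness, each vertex now has at least one incoming and one outgoing index. The whole matrix is therefore a product of matrices of the vertices, each tensored with an identity. This proves the claim.

Fix $r_1,\dots,r_m$, and consider the diagrams with $s\ge1$ edges and at most $d$ free indices. For $R=\sum_lr_l$, we have $R\le d+2s$ and $2s\le d^2$, so that $R^2/s\le2d^2+8s\le6d^2$. The number of these diagrams is at most $(R^2/2)^s/s!\le(9d^2)^s$. The total weight over all $s$ is thus at most $\sum_{s\ge1}4^{-s}=1/3$.

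Hence the $m$th term of $N$ comes from an $m$-linear map of norm at most $1/(3\,m!)$. On $\|a\|_*\le1/2$, it follows that $\|N(a)\|_*<1/10$ and that the derivative of $N$ has norm at most $(e^{1/2}-1)/3<1/2$. The contraction principle and the inverse function theorem give the result. $\square$

*Proof of Theorem 2.1.* Let $(i,j)=(1,2)$ and $\delta_r=\kappa_{2r}-\kappa_{1r}$. We may assume that $0<25d^{3/2}\tau\le1$. Then $\beta=(12d\tau)^2$ satisfies $(1-\beta)^{-(d+1)}\le2$.

*Step 1: a path along which the cumulants are linear.* For $\theta\in[0,1]$ and $2\le r\le d$, let
$$b_r(\theta)=\frac{\{(1-\theta)-(1-\theta)^r\}\kappa_{1r}+(\theta-\theta^r)\kappa_{2r}}{(2\tau)^rr!}.$$
A dot denotes differentiation in $\theta$. By Lemma A.1, $\|b\|_*\le\sum_{r\ge2}2^{-r}/r<1/4$ and $\|\dot b\|_*\le1$. Let $a(\theta)$ be given by Lemma A.3, with $F_a=0$ if $d=1$. Take independent $u_1,u_2,g,z$, with $g$ and $z$ standard Gaussian, and put
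$$U_\theta=(1-\theta)u_1+\theta u_2+2\tau\{6dg+F_{a(\theta)}(g)\},\qquad X_\theta=U_\theta+\sqrt{1-\beta}\,z .$$
Since $a(0)=a(1)=0$, we have $X_0\sim\pi_1$ and $X_1\sim\pi_2$. Up to degree $d$, the cumulant series of $U_\theta$ is
$$(1-\theta)K_1+\theta K_2+\beta|\xi|^2/2. \tag{A.1}$$
Moreover, $\|F_{\dot a}(g)\|_2^2=\sum_r(6d)^{-2(r-1)}(r-1)!|\dot a_r|^2\le4p$. Hence
$$\|\dot U_\theta-E\dot U_\theta\|_2\le6\tau\sqrt p. \tag{A.2}$$

*Step 2: integration by parts.* We adapt the iterated Stein kernels of Courtade et al. (2019) and Fathi (2021). Fix $\theta$ and write $U=U_\theta$. Let $h(u_1,u_2,g)$ be centered, square integrable and polynomial in $g$ of degree at most $D\le d^2$. We construct a random vector $\mathcal Sh$, of degree at most $D+d$ in $g$, such that
$$E\{h\psi(U)\}=E\langle\mathcal Sh,\nabla\psi(U)\rangle,\qquad\|\mathcal Sh\|_2\le15d\tau\|h\|_2 \tag{A.3}$$
for all smooth $\psi$ with polynomially bounded derivatives.

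Let $\bar h=E_gh$. By (1.1) for the pair $(u_1,u_2)$,
$$|E\{\bar h\psi(U)\}|\le\tau\|h\|_2\|E_g\nabla\psi(U)\|_2 .$$
The Riesz theorem gives $h'(u_1,u_2)$ with $E\{\bar h\psi(U)\}=E\langle h',\nabla\psi(U)\rangle$ and $\|h'\|_2\le\tau\|h\|_2$.

Next, write $h-\bar h=\sum_{m\ge1}h^{(m)}$ in Hermite components in $g$, and let $h''=\sum_m\nabla_gh^{(m)}/m$. Then $\|h''\|_2\le\|h\|_2$ and
$$E\{(h-\bar h)\psi(U)\}=E\langle h'',\nabla_g\{\psi(U)\}\rangle .$$
Thus the identity in (A.3) holds for $\mathcal Sh=h'+2\tau(6dh''+Jh'')$, where $J$ is the Jacobian matrix of $F_a$ at $g$. By Lemma A.2, applied conditionally on $(u_1,u_2)$,
$$\|Jh''\|_2\le\sum_{r=2}^d(r-1)(6d)^{-(r-1)}(2\sqrt2d)^{r-2}\|a_r\|_*\|h''\|_2\le\|h\|_2 .$$
This proves (A.3).

Define random tensors by $h_1=\dot U$, $c_r=Eh_r$ and $h_{r+1}=\mathcal S(h_r-c_r)$, where $\mathcal S$ acts on each entry. The degree of $h_r$ in $g$ is at most $rd$. We obtain
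$$\frac{d}{d\theta}E\psi(U_\theta)=\sum_{r=1}^d\langle c_r,E\nabla^r\psi(U)\rangle+E\langle h_{d+1},\nabla^{d+1}\psi(U)\rangle, \tag{A.4}$$
where $\|h_{d+1}\|_2\le6\tau\sqrt p\,(15d\tau)^d$ by (A.2) and (A.3).

To identify $c_r$, let $P_r$ be the Appell tensors of $U$ at the fixed $\theta$, and take $\psi=\langle P_r,A\rangle$ with $A$ symmetric and $r\le d$. The right side of (A.4) is $\langle c_r,A\rangle$. By (A.1), $EP(\xi;U_{\theta'})$ equals $\exp\{(\theta'-\theta)(K_2-K_1)\}$ up to degree $d$. Hence the left side is $\langle\delta_r,A\rangle/r!$, and the symmetrization of $c_r$ is $\delta_r/r!$.

*Step 3: smoothing.* Let $\varphi:\mathbb R^p\to[0,1]$ be measurable. Take $\psi(y)=E\varphi(y+\sqrt{1-\beta}z)$, so that
$$\nabla^r\psi(y)=(1-\beta)^{-r/2}E\{\varphi(y+\sqrt{1-\beta}z)H_r(z)\}.$$
Then $|\nabla^{d+1}\psi|^2\le2(d+1)!\le2(2d)^d$, and the last term of (A.4) is at most $\rho_d$ in absolute value. With $\gamma(\theta)=E\varphi(X_\theta)$, we have
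$$|\dot\gamma(\theta)-E\{\varphi(X_\theta)S\}|\le\rho_d,\qquad S=\sum_{r=1}^d\frac{\langle\delta_r,H_r(z)\rangle}{(1-\beta)^{r/2}r!}. \tag{A.5}$$
Since $ES=0$ and $ES^2\le2\Delta_{12}$, it holds that $|E\{\varphi(X_\theta)S\}|\le\|S\|_2/2\le\sqrt{\Delta_{12}}$. Integration over $\theta$ completes the proof. $\square$

For a polynomial $a$ of degree at most $d$, let $\omega(a)=\sum_{r=2}^d2^{r+1}r!\|a_r\|_*$. By Lemma A.1, $\omega(K_i)=O(\tau^2)$ under (A-i) to (A-iii).

**Lemma A.4.** *Let $x=u+z$ satisfy (A-i) with cumulant polynomial $K$, and let $\tau\sqrt d\le1/2$. Let $a$ and $K^\circ$ be polynomials of degree at most $d$ without constant terms, and put $D=K-K^\circ$. Then*
$$\Big\|\big(a,\,e^{\xi^Tx-|\xi|^2/2-K^\circ}\big)-(a,D)-H_a(z)\Big\|_2\le2e^{\|D\|}\omega(a)+2\tau\sqrt d\,\|a\| .$$

*Proof.* Up to degree $d$, the exponential equals $e^{\xi^Tz-|\xi|^2/2}P(\xi;u)e^{D}$. The adjoint of multiplication by $f(\xi)$ with respect to $(\cdot,\cdot)$ is $f(\partial)$. Hence the first term equals $H_{P(\partial;u)b}(z)$, where $b=e^{D(\partial)}a$.

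The coefficient $M_l$ of order $l$ in $e^D$ is a sum of symmetrized tensor products of the $D_r$. Since $|D_r|\le\|D\|$, the norms of these terms add up to at most the coefficient of $t^l$ in $\exp\{\|D\|t/(1-t)\}$. This coefficient is at most $2^le^{\|D\|}$.

For $1\le l<r$, the action of $M_l$ on the $r$th term of $a$ has norm at most $r!\|a_r\|_*2^le^{\|D\|}$. For $l=r$, the action is $r!\langle a_r,D_r\rangle$ plus the contribution of products of at least two factors, and the latter obeys the same bound. Therefore
$$b=a+(a,D)+w,\qquad\|w\|\le e^{\|D\|}\omega(a).$$

Finally, $P(\partial;u)b-b=\sum_{l\ge1}\langle P_l(u),\nabla^lb\rangle$. The squared norms of the entries of $\nabla^lb$ add up to at most $d^l\|b-b(0)\|^2$. By Lemma A.1, the root mean square norm of the sum is at most
$$\sum_{l\ge1}(\tau\sqrt d)^l\|b-b(0)\|\le2\tau\sqrt d\,(\|a\|+\|w\|).$$
This gives the result. $\square$

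*Proof of Theorem 2.2.* Let $(i,j)=(1,2)$, $a=K_2-K_1$ and $Y=H_a(z)$. By Lemma A.4,
$$T_{12}(x_0)=\mp\Delta/2+Y+o_P(1), \tag{A.6}$$
with the upper sign under $\pi_1$ and the lower sign under $\pi_2$.

We first show that $Y\Rightarrow N(0,\Delta)$ by a second-order Poincaré argument (Chatterjee, 2009). Let $\tilde Y=\sum_r\langle a_r,H_r(z)\rangle/r$ and $V=\langle\nabla Y,\nabla\tilde Y\rangle$. Gaussian integration by parts gives $E\{Yf(Y)\}=E\{Vf'(Y)\}$ and $EV=\Delta_{12}$. By Lemma A.1, $\|a_r\|_*\le\tau^r$ for $r\ge2$. The Gaussian Poincaré inequality and Lemma A.2 give
$$\|V-EV\|_2\le\|\nabla^2Y\,\nabla\tilde Y+\nabla^2\tilde Y\,\nabla Y\|_2\le2\sqrt{d\Delta_{12}}\sum_{r=2}^dr^2\tau^r(2\sqrt{2d})^{r-2}\to0 .$$
Thus the characteristic function $\chi$ of $Y$ satisfies $\chi'(t)=-t\Delta\chi(t)+o(1)$ locally uniformly, and $Y\Rightarrow N(0,\Delta)$. This proves the second assertion. If $\Delta=0$, the first follows from Theorem 2.1. Hereafter let $\Delta>0$.

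Since $\beta d\to0$, the variable $S$ in (A.5) satisfies $\|S-Y\|_2\to0$. Its second moments are bounded, so $E(S-c)_+$ converges to its value under $N(0,\Delta)$, uniformly in $c$. For every $c$,
$$E\{\varphi(X_\theta)S\}\le E(S-c)_++c\gamma(\theta).$$
Taking $c=-\sqrt\Delta\,\Phi^{-1}(\gamma(\theta))$, we get from (A.5) that
$$\dot\gamma\le\sqrt\Delta\,\Phi'(\Phi^{-1}(\gamma))+o(1),$$
uniformly in $\theta$ and $\varphi$. Hence $\Phi^{-1}(\gamma)$ has derivative at most $\sqrt\Delta+o(1)$ while $\gamma$ lies in a fixed compact subinterval of $(0,1)$. It follows that, uniformly in $\varphi$,
$$E_{\pi_2}\varphi\le\Phi\{\Phi^{-1}(E_{\pi_1}\varphi)+\sqrt\Delta\}+o(1). \tag{A.7}$$

Fix $c\in\mathbb R$. By (A.6) and (A.7), the test $\varphi=1\{T_{12}>c\}$ maximizes $E_{\pi_2}\varphi-e^cE_{\pi_1}\varphi$ up to $o(1)$. The exact maximizer is $1\{L>e^c\}$, where $L=f_2/f_1$. Therefore
$$E_{\pi_1}\Big[\,|L-e^c|\ \big|1\{L>e^c\}-1\{T_{12}>c\}\big|\,\Big]\to0 .$$
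Since $T_{12}$ is tight, applying this on finite grids of values of $c$ gives $\log L=T_{12}+o_P(1)$. $\square$

*Proof of Corollary 2.1.* We may pass to a subsequence along which $\Delta_{12}$ converges in $[0,\infty]$. For a finite limit, the result follows from Theorem 2.2, because the Bayes error is $E_{\pi_1}\min(1,L)/2$.

Suppose that $\Delta_{12}\to\infty$, and fix $b>0$. Choose $\lambda<1$ with $\|K_2(\lambda\,\cdot)-K_1(\lambda\,\cdot)\|=b$. The vector $\lambda x_0+\sqrt{1-\lambda^2}z_0$ satisfies (A-i) with signal $\lambda u_i$. Hence the Bayes error is at most $\Phi(-b/2)+o(1)$. Letting $b\to\infty$ gives the result. $\square$

*Proof of Theorem 3.1.* Let $y=\sum_l\zeta_r^{\,l}x_l$ as in (3.1). Its cumulants of orders below $r$ vanish, and its $r$th cumulant is $r$ times that of $\pi_i$. Thus $\widehat K_i$ is unbiased. Also, $y$ is unchanged by centering the $x_l$, so exponential concentration gives $E|y|^{2r}\le(Cr^2)^{2r}p^r$. Hence $\epsilon_i=\widehat K_i-K_i$ satisfies
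$$E\|\epsilon_i\|^2\le C^dd^{4d}p^d/n .$$
Since $\omega(\epsilon_i)\le2^{d+2}\sqrt{d!}\,\|\epsilon_i\|$, we have
$$\|\epsilon_i\|+\omega(\epsilon_i)=O_P(\eta). \tag{A.8}$$

Let $x_0\in\pi_i$, and condition on the training data. Apply Lemma A.4 to $\lambda x_0+\sqrt{1-\lambda^2}z_0$, whose noise we call $z'$, with $a=(\widehat K_j-\widehat K_i)(\lambda\,\cdot)$. Here
$$D=-a/2-\epsilon_i(\lambda\,\cdot),\qquad\omega(a)=O_P(\eta),\qquad e^{\|D\|}=O_P(\eta^{-1/4}).$$
We obtain
$$\widehat T_{ij}=-\|a\|^2/2+H_a(z')+o_P(1),\qquad\|a\|=\min\{B,\ \sqrt{\Delta_{ij}}+o_P(1)\}. \tag{A.9}$$

Pass to a subsequence along which every $\Delta_{ij}$ converges in $[0,\infty]$. Write $i\sim j$ when the limit is finite. This is an equivalence relation.

If $i\sim j$, then $\lambda_{ij}=1$ with probability tending to one. By (A.6), (A.8), (A.9) and Theorem 2.2,
$$\widehat T_{ij}=\log\{f_j(x_0)/f_i(x_0)\}+o_P(1)\quad\text{under }\pi_i .$$
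Moreover, $\pi_i$ and $\pi_j$ are mutually contiguous by Le Cam's first lemma. If $i\not\sim j$, then under $\pi_i$ we have $\widehat T_{ij}\to-\infty$ in probability by (A.9), and $f_j(x_0)/f_i(x_0)\to0$ in probability by Corollary 2.1. By contiguity, all of these statements also hold under every $\pi_l$ with $l\sim i$.

Now let $x_0\in\pi_l$. For $j\not\sim l$, we have $W_j\ge-\widehat T_{lj}+O(1)\to\infty$ in probability. For $i\sim l$, we have
$$W_i=\log\frac{\max_jw_jf_j(x_0)}{w_if_i(x_0)}+o_P(1)=O_P(1).$$
Hence the selected index $\hat\imath$ satisfies $Q=w_{\hat\imath}f_{\hat\imath}(x_0)/\max_jw_jf_j(x_0)\to1$ in probability under every $\pi_l$. The excess over the Bayes risk is
$$E\int\big(\max_jw_jf_j-w_{\hat\imath}f_{\hat\imath}\big)\le\sum_lw_lE_{\pi_l}(1-Q)\to0 .\qquad\square$$

*Proof of Corollary 3.1.* Take a countable family of populations satisfying (A-i) whose cumulant polynomials are dense among those of all such populations. Select one that minimizes the distance to $\widehat K_i$ up to $\eta$. By Theorem 2.1, its total variation distance from $\pi_i$ is at most $2\|\epsilon_i\|+\eta+\rho_d=o_P(1)$. $\square$

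*Proof of Theorem 3.2.*

*Step 1: the populations.* Let $q=\lfloor p/d\rfloor$. Let $G\in(\mathbb R^q)^{\otimes d}$ be standard Gaussian, conditioned on the convex set where $\sup_{|y_l|\le1}G(y_1,\dots,y_d)\le2d\sqrt q$. By the Sudakov–Fernique inequality, the unconditioned supremum has mean at most $d\sqrt q$. Thus this set has probability at least $1/2$.

Let $v=(v_1,\dots,v_{d-1})$ consist of independent uniform vectors on $[-\sqrt3,\sqrt3]^q$. For $\varepsilon\le\tau/3$, define
$$u=\varepsilon\big(v_1,\dots,v_{d-1},\ 6^{-d}q^{-(d-1)/2}G(v_1,\dots,v_{d-1},\cdot),\ 0\big)\in\mathbb R^p .$$
The $d$th block inside the parentheses is a 1-Lipschitz function of $v$ of norm at most $\sqrt q$. Also, $v$ is a 2-Lipschitz function of a standard Gaussian vector. Given $G$, the signal $u$ is therefore a $\sqrt8\varepsilon$-Lipschitz function of a standard Gaussian vector, and $|u|^2\le4\varepsilon^2p$. Hence the law $\pi_G$ of $x=u+z$ satisfies (A-i).

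A joint cumulant with one coordinate from each of the $d$ blocks equals the corresponding joint moment. Indeed, every nontrivial partition has a part made only of independent centered variables. Each such cumulant appears $d!$ times in $\kappa_d$. So the quantity $\Delta_{12}$ of order $\lceil\log p\rceil\ge d$ for $\pi_{G_1}$ and $\pi_{G_2}$ satisfies
$$\Delta_{12}\ge\nu\,|G_1-G_2|^2/q^d,\qquad\nu=36^{-d}\varepsilon^{2d}q. \tag{A.10}$$

*Step 2: the information in one observation.* We choose $\varepsilon$ and a number $\bar I\ge1$ such that
$$\nu\to\infty,\qquad I(G;x)\le\bar I,\qquad n\bar I^2=o(q^d), \tag{A.11}$$
where $I$ denotes mutual information. In case (b), take $\varepsilon=\tau/3$ and $\bar I=p$. This works because $I(G;x)\le E|u|^2/2\le p$.

In case (a), choose $\varepsilon\le\tau/3$ so that $\nu\to\infty$ and $n\nu^2=o(q^d)$. It is enough to show that $I(G;x)=O(\nu)$. A standard Gaussian measure conditioned on a convex set satisfies the Gaussian logarithmic Sobolev inequality, by the Bakry–Émery criterion. Applying it to $G\mapsto f_G(x)$, where $f_G$ is the density of $\pi_G$, and integrating in $x$, we get
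$$I(G;x)\le\tfrac12E|\nabla_G\log f_G(x)|^2\le\varepsilon^2q^{1-d}\,E\big|E(v_1\otimes\dots\otimes v_{d-1}\otimes z_{(d)}\mid x,G)\big|^2, \tag{A.12}$$
where $z_{(d)}$ is the $d$th block of $z$. For $d=1$, this is $O(\nu)$.

Let $d\ge2$, so that $u$ is centered given $G$. Let $\ell$ be the density of the conditional law of $v$ given $(x,G)$ with respect to its prior law. It is proportional to $e^{x^Tu-|u|^2/2}$. Jensen's inequality and Gaussian concentration give
$$E_v\ell^2\le e^{E_v|u|^2}E_ve^{2x^Tu}\le e^\Lambda,\qquad\Lambda=2+4\varepsilon^2p+16\varepsilon^2|x|^2 .$$
By interpolation between $L^1$ and $L^2$, the norm of $\ell$ in the exponent conjugate to $\Lambda$ is at most $e$. For a tensor $A$ with $|A|=1$, the Khintchine inequality in Hilbert space, applied to each $v_l$ in turn, bounds the $L^{2\Lambda}$ norm of $|A(v_1,\dots,v_{d-1},\cdot)|$ by $(C\Lambda)^{(d-1)/2}$. By the Cauchy–Schwarz and Hölder inequalities,
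$$\big[E\{A(v_1,\dots,v_{d-1},z_{(d)})\mid x,G\}\big]^2\le e\,(C\Lambda)^{d-1}E(|z_{(d)}|^2\mid x,G).$$
Take the supremum over $A$ and substitute into (A.12). Since $\varepsilon^2p\to\infty$, we obtain
$$I(G;x)=O\{\varepsilon^2q^{1-d}\,q\,(\varepsilon^2p)^{d-1}\}=O(\nu).$$

*Step 3: conditioning.* We use the conditioning device of Montanari (2008) and Raghavendra and Tan (2012). By (A.11), there are integers $M$ with $\bar I/M\to0$ and $Mn\bar I=o(q^d)$. Given $G$, let $x_0,x_1,\dots$ be i.i.d. from $\pi_G$, and put $I_m=I(G;x_0\mid x_1,\dots,x_m)$. Then $I_0\le\bar I$ and
$$I_m-I_{m+n}=I(x_0;x_{m+1},\dots,x_{m+n}\mid x_1,\dots,x_m).$$
Choose $m\in\{0,n,\dots,(M-1)n\}$ for which this difference is at most $\bar I/M$, and let $\mathcal D=(x_1,\dots,x_m)$. Draw $G_1$ and $G_2$ independently from the posterior of $G$ given $\mathcal D$, and set $\pi_i=\pi_{G_i}$.

Given $\mathcal D$ and both training samples, the law of a new observation from either class has expected relative entropy at most $\bar I/M$ with respect to the law of $x_0$ given $\mathcal D$ alone. By Pinsker's inequality, every classifier satisfies
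$$E\{e(1)+e(2)\}\ge1-\sqrt{2\bar I/M}=1-o(1),$$
where the expectation is over $(G_1,G_2)$.

On the other hand, $I(G_1;G_2)\le I(G;\mathcal D)\le Mn\bar I=o(q^d)$. The event $|G_1-G_2|^2\le q^d$ has probability at most $4\exp(-q^d/16)$ under the product of the marginal laws. By the data processing inequality, its actual probability is at most
$$\frac{I(G_1;G_2)+\log2}{q^d/16-\log4}\to0 .$$
Hence there is a pair with $|G_1-G_2|^2>q^d$ and $e(1)+e(2)\ge1-o(1)$. By (A.10) and Corollary 2.1, its Bayes error tends to zero. $\square$

*Proof of Corollary 3.2.* Part (i) follows from Theorem 3.1 and Theorem 3.2(a). For part (ii), use Theorem 3.1 with $d=\lceil2\log p/\{(b-3)\log\log p\}\rceil$, and Theorem 3.2(b) with $d=\lfloor\log p/(2b\log\log p)\rfloor$. $\square$
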